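# Recursive Optimality Can Be Exponentially More Compact than Hierarchical Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAXQ method settles for recursive optimality, rather than hierarchical optimality, in order to permit state abstraction. This paper shows that the saving can be exponential, even against a designer who may choose any other hierarchy. We study a deterministic minimum-cut domain on $n$ vertices in which the hierarchy and its abstractions are fixed before the costs are known. We construct a MAXQ graph with $O(n^5)$ table entries whose recursively optimal abstract policies are globally optimal from the start state, for all costs. MAXQ-Q learns such a policy in polynomially many steps under a directed exploration schedule. In contrast, consider any program that can produce every cut, and require hierarchical optimality at every reachable joint state from which success is possible. Then a policy table needs $\Omega(2^n/n^{5/2})$ entries, which is tight up to a polynomial factor. It needs $2^{\Omega(n)}$ entries even if an error of $n^{-6}$ is allowed. For terminating programs with polynomial branching, every exact linear representation of the Q function is also exponentially large. The lower bounds do not cover planning at decision time.

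## 1 Introduction

A hierarchical reinforcement learner can aim for two kinds of policy. A *hierarchically optimal* policy makes the best choice for the whole task in every joint state of the program and the environment (Parr & Russell, 1998; Marthi, Russell, & Andre, 2006). A *recursively optimal* policy makes the best choice for the current subtask, given the policies of its descendants. Dietterich (1998) proved that MAXQ-Q converges to a policy of the second kind, and he accepted this guarantee for the sake of state abstraction. Could a better hierarchy, or better abstractions, give the first guarantee with tables of similar size?

Three lines of research bear on this question. The first studies the tradeoff for a given hierarchy. Dietterich (2000) gives conditions for safe abstraction under recursive optimality. Andre and Russell (2002) regain hierarchical optimality by adding a third term to the value decomposition. Marthi et al. (2006) observe that this term typically depends on most of the state variables, and they show how to avoid storing it in many cases. None of this rules out a compact solution based on a different program.

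The second line classifies abstractions by what they preserve (Li, Walsh, & Littman, 2006). The coarsest class preserves only an optimal action. Our main lower bound holds even for this class.

The third line proves lower bounds for dynamic programs that use only minimization and addition (Jerrum & Snir, 1982; Kluk & Nederlof, 2025). The closest result in spirit is that of Jukna and Seiwert (2019), who show that a greedy algorithm can beat all such programs. These bounds restrict how table entries are computed. A learner may fill its tables in any way, so we must let the entries be arbitrary functions of the rewards.

In this paper, we show that the answer to the question is no, even in a domain where recursive optimality loses no reward. To our knowledge, this is the first separation of the two notions that holds against all programs. The positive half is a general construction: any circuit that optimizes by comparing the costs of sets can be compiled into a MAXQ graph of proportional size. It depends on two features of MAXQ. A shared subtask behaves the same way for all its callers, and a subtask may have goals that its parent does not share.

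Section 2 introduces the domain and constructs the graph. Section 3 proves the lower bounds for exact hierarchical optimality. Section 4 shows how MAXQ-Q can train the graph. Section 5 extends the bound for policy tables to approximate optimality.

## 2 The Roadblock Hierarchy

A town has $n$ junctions, where $n\ge4$ is even, and a road between each pair. Let $E$ be the set of roads and $m=\binom n2$. A *cut* is the set of roads joining a nonempty proper subset of the junctions to its complement. We identify sets of roads with vectors in $\{0,1\}^E$. The agent must split the town by closing exactly the roads of one cut. The costs of closing the roads form a vector $c\in(0,1]^E$, which is the same in every episode and is unknown to the designer.

The state records whether each road has been closed never, once, or more than once. It also records the position of a *dial*, which is one of $\circ,*,0,1,2,3$. Each episode starts with nothing closed and the dial at $\circ$. There are three kinds of action, all deterministic:

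- $\mathsf{Close}_e$ closes road $e$, has reward $-c_e$, and moves the dial to 0.
- $\mathsf{Set}_k$ moves the dial to $k$ and has reward 0.
- $\mathsf{Submit}$ ends the episode. It *succeeds*, with reward 0, if the closed roads form a cut and each was closed once. Otherwise its reward is $-m$.

A run that never submits counts as worse than every run that does. A cut costs at most $n^2/4<m$, so an optimal run submits a cut $B$ that minimizes $c\cdot B$.

We use MAXQ graphs with call-and-return execution, so a node tests for termination when control returns to it. The children available at a node may depend on the state (Dietterich, 2000). A node receives pseudo-reward 0 in its goal terminal states and $-\Lambda$ in its other terminal states, where $\Lambda=m+3$. Under a recursively optimal policy, each node maximizes its pseudo-reward plus the reward earned until it terminates. Pseudo-rewards are not passed to parents. Our composite nodes will see only the dial, and we call a policy *abstract* if each node's choice depends only on the dial.

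It is easy to build a small graph that merely contains an optimal run: ask of each road whether to close it. The difficulty is to make the local optimality conditions select that run, whatever the costs are. We will do this by simulating a circuit.

A *comparison circuit* is an acyclic circuit with Boolean wires, constants, NOT and AND gates, and comparison gates. A comparison gate reads $2m$ wires as two sets $y,y'\in\{0,1\}^E$. It outputs 0 if $c\cdot y<c\cdot y'$, outputs 1 if $c\cdot y>c\cdot y'$, and may output either value at a tie. The size of the circuit is its number of wires. It is *correct* if its $m$ output wires form a minimum cut for every $c$ and every resolution of the ties.

There is a correct circuit of size $O(n^5)$. The algorithm of Stoer and Wagner (1997) keeps the junctions in groups, initially singletons, and runs $n-1$ phases. A phase grows a set from one group by repeatedly adding a group joined to the set by the greatest total cost. It records the cut around the last group added and then merges the last two groups. The cheapest recorded cut is a minimum cut, however ties are broken. This takes $O(n^3)$ comparisons, each between the costs of two sets of roads. If groups are stored as membership vectors, then $O(n^2)$ Boolean gates suffice to prepare each comparison and record its outcome.

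**Theorem 1** *From a correct comparison circuit of size $L$, one can construct a MAXQ graph, independent of $c$, with $O(L)$ nodes and $O(L)$ table entries, such that for every $c\in(0,1]^E$:*

*(a) every recursively optimal abstract policy, run from the start state, submits a minimum cut; and*

*(b) the tables can represent the value function of every abstract policy exactly, in all states where they are consulted.*

**Proof:** A *routine* is a node that is called with the dial at $\circ$, never submits, and returns with the dial in $\{0,1,2,3\}$. This final position is its *exit*. The actions $\mathsf{Close}_e$ and $\mathsf{Set}_0,\dots,\mathsf{Set}_3$ are routines. We build others in three ways. In each description, a node terminates at all dial positions that are not mentioned, and all its terminal states are goals unless we say otherwise.

*Sequence.* The routine $R;R'$ uses three nodes. The first calls $R$ at $\circ$ and performs $\mathsf{Set}_*$ at $0,\dots,3$. The second performs $\mathsf{Set}_\circ$ at $*$ and calls $R'$ at $\circ$. The third, which is the routine itself, calls the first at $\circ$ and the second at $*$.

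*Negation.* If $R$ has its exits in $\{0,1\}$, then $\mathsf{Not}(R)$ uses two nodes. The inner one calls $R$ at $\circ$, performs $\mathsf{Set}_2$ at 0, and performs $\mathsf{Set}_3$ at 1. The outer one calls the inner one at $\circ$, performs $\mathsf{Set}_1$ at 2, and performs $\mathsf{Set}_0$ at 3.

*Choice.* The node $\mathsf{Choose}(R,R'\mid G)$ may call either $R$ or $R'$ at $\circ$. Its goal positions are those in $G$.

Fix a recursively optimal abstract policy. Each routine then has one cost and one exit, regardless of its caller. If both children of a choice node cost less than $\Lambda$, the node obeys the following rule:

> If exactly one child exits in $G$, call that child. Otherwise, call a cheapest child.

The central step is conditional execution. Let $F$ be a routine with exit 0 or 1 and cost at most $m$. We want to close road $e$ exactly when the exit of $F$ is 1. We cannot run $F$ to find out, because it may close the wrong roads. Instead, define

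$$
\begin{aligned}
\mathsf{Threat}&=\mathsf{Close}_e;\mathsf{Close}_e;F,\\
\mathsf{Offer}&=\mathsf{Choose}\big((\mathsf{Close}_e;\mathsf{Set}_2),\ \mathsf{Threat}\mid\{0\}\big),\\
\mathsf{If}(F,e)&=\mathsf{Choose}\big(\mathsf{Offer},\ \mathsf{Set}_3\mid\{2\}\big).
\end{aligned}
$$

All of these cost at most $m+2$, so the rule applies.

- Suppose $F$ exits at 1. Neither child of $\mathsf{Offer}$ reaches its goal, so $\mathsf{Offer}$ calls the strictly cheaper first child and exits at 2. Hence $\mathsf{If}$ calls $\mathsf{Offer}$, and $e$ is closed once.
- Suppose $F$ exits at 0. Then $\mathsf{Offer}$ would call $\mathsf{Threat}$ and exit at 0, at positive cost. Neither child of $\mathsf{If}$ reaches its goal, so $\mathsf{If}$ performs the free action $\mathsf{Set}_3$, and nothing is closed.

In neither case does $\mathsf{If}(F,e)$ execute $F$.

We now give each gate, in topological order, a routine of cost at most $m$ whose exit is the value of the gate. A constant $k$ becomes $\mathsf{Set}_k$, a NOT gate becomes $\mathsf{Not}(F)$, and an AND gate becomes $\mathsf{Choose}(F,F'\mid\{0\})$. If $m$ wires carry a set $y$ and have routines $F_e$, let $\mathsf{Run}(y)$ be the sequence of all the routines $\mathsf{If}(F_e,e)$. It closes each road of $y$ once and closes nothing else. A comparison gate becomes

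$$
\mathsf{Choose}\big((\mathsf{Run}(y);\mathsf{Set}_0),\ (\mathsf{Run}(y');\mathsf{Set}_1)\mid\{0,1\}\big).
$$

In each case, the rule gives the required exit and cost. A gate has only one routine, so a tie is resolved in the same way for all users of that gate.

The root calls $\mathsf{Run}$ on the output wires at $\circ$, and submits at every other dial position. This proves (a). There are $O(1)$ nodes per wire.

For (b), fix any abstract policy. Within a composite node other than the root, the rewards and the motion of the dial depend only on the dial. Hence, the same is true of that node's completion function. The root is consulted at $\circ$ only in the start state, and its completion value after $\mathsf{Submit}$ is zero. The $\mathsf{Submit}$ leaf needs two entries, for success and failure, and each other leaf needs one. **End of Proof.**

The proof uses no special property of cuts. For example, if $\mathsf{Submit}$ accepts spanning trees instead, it compiles Kruskal's algorithm. The encoding of Boolean gates as decisions goes back to Papadimitriou and Tsitsiklis (1987). The use of a move that is never played resembles the off-path threats of implementation theory (Moore & Repullo, 1988).

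## 3 Representation Theorems

The policy of Theorem 1 is optimal from the start state. But nodes such as $\mathsf{Offer}$ are prepared to ruin the episode in situations that this policy never reaches. Hierarchical optimality forbids such behavior. How large must the tables be to avoid it?

We allow the designer a very general kind of hierarchy. A *program* is a directed graph of *configurations*, all reachable from a start configuration. A configuration consists of a state of the environment and any internal memory, such as a call stack. Each arc performs one primitive action or none, and the configurations that follow $\mathsf{Submit}$ are final. The program does not depend on $c$. MAXQ graphs, hierarchies of abstract machines, and ALisp programs without internal randomization all define programs.

Let $Y(\omega)$ be the set of cuts that can be submitted successfully starting from $\omega$. If $\omega$ follows a successful submission of $B$, set $Y(\omega)=\{B\}$. These sets can only shrink along arcs. We call $\omega$ *live* if $Y(\omega)$ is nonempty, and we then write

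$$W_\omega(c)=\min_{B\in Y(\omega)}c\cdot B.$$

A policy is *$\varepsilon$-hierarchically optimal* if, from every live $\omega$, it successfully submits a cut of cost at most $W_\omega(c)+\varepsilon$. Nothing is required at other configurations.

A *policy table* maps the non-final configurations to abstract states, independently of $c$. Configurations with the same abstract state use the same names for their outgoing arcs. An *entry* is an abstract state together with one of these names, so every arc belongs to one entry. An abstract policy selects one entry for each abstract state. The table is *$\varepsilon$-sufficient* if, for every $c\in(0,1]^E$, some abstract policy is $\varepsilon$-hierarchically optimal. We place no restriction on how that policy is found. The graph of Theorem 1 has a policy table with $O(n^5)$ entries, whose abstract state is the current node and the dial.

We need one fact about cuts. Describe a cut $B$ by a nonconstant sign vector $b\in\{\pm1\}^n$, so that $B_{ij}=(1-b_ib_j)/2$. Let $B'$ be a different cut, and let $D$ be the nonempty proper set of junctions where $b$ and $b'$ differ. Then

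$$
(B-B')_{ij}=\begin{cases}-b_ib_j&\text{if exactly one of } i,j \text{ is in } D,\\0&\text{otherwise.}\end{cases}\tag{1}
$$

**Lemma 1** *For distinct cuts, the direction of $B-B'$ determines the ordered pair $(B,B')$. No cut contains another.*

**Proof:** The entries of $B-B'$ are $0$ and $\pm1$, so its direction determines it. By (1), it gives the products $b_ib_j$ on a connected spanning graph. This determines $b$ up to sign, and hence $B$ and $B'$. If all its nonzero entries were equal, then $b$ would be constant on $D$ and on the complement of $D$. One of $b,b'$ would then be constant, which is excluded. **End of Proof.**

Sets with distinct differences are called Sidon sets, and they are a known source of lower bounds for monotone circuits (Gashkov & Sergeev, 2012; Jukna, 2016).

Call a program *complete* if it can successfully submit every cut. A program that can come within less than $1/2$ of the optimum for every $c$ must be complete. To see this, give cost $1/(2m)$ to the roads of $B$ and cost 1 to the rest. Then $B$ costs at most $1/2$, and every other cut costs at least 1. By continuity, this also shows that each cut is the unique minimum on a nonempty open subset of $(0,1)^E$.

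A cut is *balanced* if each side has $n/2$ junctions. There are $K=\frac12\binom n{n/2}$ balanced cuts, and no cut has more roads than they do.

Fix a complete program and an $\varepsilon$-sufficient table. For each balanced $B$, consider the sets $Y(\omega)$ that contain $B$ and at least one other cut. Let $Y_B$ be one that is minimal under inclusion. For $c\in\mathbb R^E$, define the *slack*

$$s_B(c)=\min_{B'\in Y_B\setminus\{B\}}c\cdot(B'-B).$$

We say that entry $j$ *serves* $B$ if it contains an arc $\omega\to\omega'$ with $Y(\omega)=Y_B$ and $Y(\omega')=\{B\}$. Define the convex polyhedron

$$P_j=\{c\in\mathbb R^E: s_B(c)\ge-\varepsilon\text{ for every balanced } B \text{ that } j \text{ serves}\}.$$

**Lemma 2** *If $B$ is balanced, $c\in(0,1]^E$, and $s_B(c)>\varepsilon$, then $c\in P_j$ for some $j$ that serves $B$.*

**Proof:** Run an $\varepsilon$-hierarchically optimal abstract policy for $c$ from a configuration whose set is $Y_B$. It must submit $B$. By minimality, every configuration on this run has set $Y_B$ or $\{B\}$, and the last has $\{B\}$. So the policy selects an entry $j$ that serves $B$.

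Let $\tilde B$ be any cut that $j$ serves, through an arc $\omega\to\omega'$. The policy takes this arc at $\omega$, and so it submits $\tilde B$ from there. Since $Y(\omega)=Y_{\tilde B}$, this implies $s_{\tilde B}(c)\ge-\varepsilon$. **End of Proof.**

One entry may serve exponentially many cuts, so we cannot simply count. We measure surface area instead, using two classical facts. First, if one convex body contains another, its surface area is at least as large. Second, a polyhedral subset of the unit cube with volume $v$ has boundary area at least $4v(1-v)$ in the interior of the cube (Hadwiger, 1972).

**Theorem 2** *Every $0$-sufficient policy table for a complete program has at least $K/(2m+1)=\Omega(2^n/n^{5/2})$ entries.*

**Proof:** Let the table have $N$ entries. For balanced $B$, put

$$\Omega_B=\{c\in[0,1]^E:s_B(c)\ge0\},\qquad I_B=\{c\in(0,1)^E:s_B(c)=0\}.$$

Then $\Omega_B$ is a full-dimensional convex polytope, and $I_B$ is the part of its boundary inside the open cube. Put $\Pi_j=P_j\cap[0,1]^E$. If $j$ serves $B$, then $\Pi_j\subseteq\Omega_B$. By Lemma 2, these sets cover the interior of $\Omega_B$. The full-dimensional ones among them have a closed union that is dense in $\Omega_B$, so they cover all of $\Omega_B$. From now on, we consider only those $j$ for which $\Pi_j$ is full-dimensional.

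Write $|\cdot|$ for area. A point of $I_B$ that lies in $\Pi_j\subseteq\Omega_B$ lies on $\partial\Pi_j$. Hence

$$|I_B|\le\sum_{j\text{ serves }B}|\partial\Pi_j\cap I_B|.$$

Fix $j$, and consider a point in the relative interior of a facet of $\Pi_j$. If it lies in $I_B$ for a cut $B$ that $j$ serves, then the outer normal of the facet has direction $B-B'$ for some $B'$. By Lemma 1, this can hold for only one $B$. Therefore

$$\sum_{B\text{ served by }j}|\partial\Pi_j\cap I_B|\le|\partial\Pi_j|.$$

Since $|\partial\Pi_j|\le|\partial\Omega_B|$ whenever $j$ serves $B$, we obtain

$$
\sum_B\frac{|I_B|}{|\partial\Omega_B|}\le\sum_j\ \sum_{B\text{ served by }j}\frac{|\partial\Pi_j\cap I_B|}{|\partial\Pi_j|}\le N.\tag{2}
$$

It remains to bound each term on the left. Let $z$ be the center of the cube, and take any $B'\in Y_B\setminus\{B\}$. Because $B$ is balanced, $z\cdot(B-B')\ge0$. So $\Omega_B$ lies in the halfspace $(c-z)\cdot(B-B')\le0$, and its volume $v$ is at most $1/2$. Hadwiger's inequality gives $|I_B|\ge2v$.

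Let $a$ be the area of the part of $\partial\Omega_B$ on the faces of the cube. The divergence theorem for the vector field $c-z$ gives

$$mv\ge\tfrac12a-\tfrac12\sqrt m\,|I_B|.$$

Thus $a\le(m+\sqrt m)|I_B|$, and $|\partial\Omega_B|\le(2m+1)|I_B|$. Substituting this into (2) gives the bound. **End of Proof.**

The bound is nearly attained by the program that makes a single choice among all $2^{n-1}-1$ cuts. So in this domain, no hierarchy improves on a list of all the solutions by more than a polynomial factor.

A Q function stored as a sum of tables can define a policy whose own table would be large. The next theorem treats this case. Write $Q^*_c(\omega,a)$ for the best total reward obtainable from $\omega$ by starting with arc $a$.

**Theorem 3** *Consider a complete program that has no infinite runs and at most $d$ arcs out of each configuration. Suppose there are feature vectors $\phi(\omega,a)\in\mathbb R^N$, independent of $c$, and an arbitrary function $\theta:(0,1]^E\to\mathbb R^N$, such that*

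$$Q_c^*(\omega,a)=\phi(\omega,a)\cdot\theta(c)$$

*for all $c$ and all arcs into live configurations. Then $N\ge(2^{n-1}-1)/d-1$.*

**Proof:** If $a$ leads from $\omega$ to a live $\omega'$, then $Q^*_c(\omega,a)=c\cdot x_\omega-W_{\omega'}(c)$, where $x_\omega$ is the set of roads already closed at $\omega$. Every configuration except possibly the start has an incoming arc. So, modulo linear functions of $c$, the functions $W_\omega$ span a space of dimension at most $N+1$.

List the distinct sets $Y(\omega)$ that have at least two members, in order of increasing size. Say that a set *introduces* $B$ if it is the first in the list to contain $B$. By completeness, every cut is introduced.

Each listed set $Y$ belongs to some configuration whose successors all have strictly smaller sets, since otherwise there would be an infinite run. So $Y$ is a union of at most $d$ sets, each of which is empty, a singleton, or earlier in the list. Hence $Y$ introduces at most $d$ cuts, and at least $(2^{n-1}-1)/d$ sets introduce something.

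Suppose $Y$ introduces $B$, and let $W$ be its function. In the open cube, $B$ is the unique cheapest member of $Y$ on a nonempty open set, and the same is true of another member. So the region where $B$ is cheapest has a facet that meets the open cube. This facet lies in a hyperplane $c\cdot(B-B')=0$ with $B'\in Y$, and $W$ is not differentiable there.

The functions of the earlier sets are differentiable away from the hyperplanes $c\cdot(B_1-B_2)=0$ with $B_1,B_2\ne B$. By Lemma 1, all of these differ from the hyperplane of our facet. So at some point of the open cube, every earlier function is differentiable and $W$ is not. Thus $W$ lies outside the span of the earlier functions and the linear functions. Each introducing set therefore adds a dimension. **End of Proof.**

Theorem 3 applies, for example, to the three-part decomposition of Andre and Russell (2002) with any exact abstractions that are independent of $c$. In that case $\theta(c)$ lists all the table entries, and $\phi(\omega,a)$ picks out three of them.

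## 4 Learning the Hierarchy

We now show that the graph of Theorem 1 can be trained quickly. We use the MAXQ-Q updates (Dietterich, 1998, Equations 8–11) with learning rate 1 and a fixed rule for breaking ties.

Some nodes are never called by the final policy, so exploration must be directed to them. A *probe* of a routine $R$ starts an episode, calls $R$ directly, and forces a specified choice at $R$. All other nodes act greedily, and the agent submits when $R$ returns. The schedule begins with one episode that executes every primitive action. It then visits the composite routines in the order of their construction and probes each of their choices at $\circ$ six times.

**Theorem 4** *For every $c\in(0,1]^E$ and any initial tables, after this schedule the greedy policy of the graph of Theorem 1 submits a minimum cut from the start state. The schedule takes $O(L)$ episodes of $O(L)$ primitive steps each.*

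**Proof:** The first episode makes the $\mathsf{Close}$ and $\mathsf{Set}$ leaves correct. Suppose the routines from which $R$ is built already act and report their values according to the recursively optimal policy with the given tie-breaking. Then repetitions of a probe of $R$ all follow the same trajectory.

This trajectory includes at most six calls made by the new nodes of $R$. The update for one such call depends only on the resulting dial position, on values that are already correct, and on the completion values of those calls that begin later. Each repetition therefore corrects at least one more of these calls, working backward. Afterward, correct entries are only overwritten by the same values. Entries for dial positions that the trajectories do not reach are never read. Hence $R$ also acts and reports correctly. The root has no choice to learn, so Theorem 1 applies.

A trained $\mathsf{If}$ takes $O(1)$ steps, so a trained comparison takes $O(m)$. The routine of any other gate follows a single path through the circuit to a comparison or a constant, and so takes $O(L+m)$ steps. A probe executes at most one gate routine of this kind and $O(m)$ other steps. Since $L\ge m$, the bound follows. **End of Proof.**

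## 5 Approximate Hierarchical Optimality

The proof of Theorem 2 relies on costs at which two cuts are almost tied. One might hope that a small tolerance would remove the obstacle. In this section, we show that the table remains exponentially large when $\varepsilon=n^{-6}$. The idea is that, after a small random perturbation of $c$, an entry is very unlikely to be close to many of its constraints while satisfying all of them.

Fix a complete program and an $\varepsilon$-sufficient table with $N$ entries. Assume throughout that $n$ is sufficiently large, and set

$$\varepsilon=n^{-6},\qquad\sigma=n^{-4},\qquad\delta=e^{-n/200}.$$

A standard Gaussian vector $g\in\mathbb R^E$ satisfies $\Pr(\|g\|>n)\le e^{-n^2/25}$, by concentration of its norm. We also use the inequality of Slepian (1962): for centered jointly Gaussian variables of unit variance, increasing the covariances cannot decrease the probability that their maximum is at most a given number.

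Call two cuts *far apart* if their sign vectors agree in at least $n/4$ places and differ in at least $n/4$ places.

**Lemma 3** *Let $u$ and $\tilde u$ be the unit vectors along $B-B'$ and $\tilde B-\tilde B'$, for cuts $B'\ne B$ and $\tilde B'\ne\tilde B$. If $B$ and $\tilde B$ are far apart, then $u\cdot\tilde u\le4/5$.*

**Proof:** In the notation of (1), let $f,f'\in\mathbb R^n$ be the restrictions of $b$ to $D$ and to its complement, each scaled to unit length. Define the unit vectors $w=(f+f')/\sqrt2$ and $w'=(f-f')/\sqrt2$. Then $-u$ lists the entries above the diagonal of

$$ff'^{\top}+f'f^{\top}=ww^{\top}-w'w'^{\top},$$

a symmetric matrix with zero diagonal. Define $\tilde w,\tilde w'$ in the same way. Taking the inner product of the two matrices and dropping the negative terms gives

$$u\cdot\tilde u\le\tfrac12\big[(w\cdot\tilde w)^2+(w'\cdot\tilde w')^2\big].$$

Each $w_i$ has sign $b_i$ and magnitude at least $1/\sqrt{2n}$, and similarly for $\tilde w$. So the positive terms of $w\cdot\tilde w$ sum to at least $1/8$, and the negative terms sum to at most $-1/8$. Their absolute values sum to at most 1. Hence $|w\cdot\tilde w|\le3/4$ and $u\cdot\tilde u\le25/32$. **End of Proof.**

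Call a balanced cut $B$ *marginal at $c$* if $s_B(c)\le2\varepsilon$ and $c\in P_j$ for some $j$ that serves $B$.

**Lemma 4** *Let $c=c_0+\sigma'g$, where $c_0\in\mathbb R^E$ and $\sigma'\in[\sigma/2,\sigma]$ are fixed and $g$ is standard Gaussian. An independent, uniformly random balanced cut is marginal at $c$ with probability at most $2N\delta$.*

**Proof:** Fix $j$. Call $c$ *crowded* if $c\in P_j$ and more than $\delta K$ of the cuts served by $j$ have slack at most $2\varepsilon$. It suffices to show that $c$ is crowded with probability at most $\delta$, because each entry then contributes at most $2\delta$.

Let $T$ be the set of $g$ for which $\|g\|\le n$ and $c$ is crowded, and fix $g\in T$. At most $\sum_{i\le n/4}\binom ni\le2^{0.82n}$ cuts fail to be far apart from a given cut. So we can greedily choose $k\ge2^{n/8}$ cuts $B_1,\dots,B_k$ that are served by $j$, have slack at most $2\varepsilon$, and are pairwise far apart. Let $B_i'$ attain the slack of $B_i$, and let $u_i$ be the unit vector along $B_i-B_i'$.

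Now perturb $g$. Put $\beta=1/n$, $\rho=\sqrt{1-\beta^2}$, and $\tilde g=\rho g+\beta h$, where $h$ is an independent standard Gaussian vector. If $\tilde g\in T$, then $\tilde c=c_0+\sigma'\tilde g$ lies in $P_j$. It follows that $(\tilde c-c)\cdot(B_i-B_i')\le3\varepsilon$ for all $i$. Since $\|B_i-B_i'\|\ge1$ and $1-\rho\le\beta^2$, this implies

$$h\cdot u_i\le\frac{3\varepsilon}{\sigma'\beta}+\beta\|g\|\le2\qquad\text{for all } i.$$

By Lemma 3 and Slepian's inequality, the probability of this event is at most

$$\Pr\Big(2\xi_0+\max_{1\le i\le k}\xi_i\le2\sqrt5\Big),$$

where the $\xi_i$ are independent standard Gaussians. The maximum is at most $\sqrt n/4$ with probability at most $\exp(-k\,e^{-n/32-o(n)})$, which is doubly exponentially small. Otherwise we need $\xi_0\le\sqrt5-\sqrt n/8$, which has probability at most $e^{-n/128+o(n)}$. Therefore

$$\Pr(g\in T,\ \tilde g\in T)\le e^{-n/150}\Pr(g\in T).$$

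On the other hand, $(g,\tilde g)$ has the same law as $(\sqrt\rho\,\zeta+\sqrt{1-\rho}\,\zeta_1,\ \sqrt\rho\,\zeta+\sqrt{1-\rho}\,\zeta_2)$, for independent standard Gaussian vectors $\zeta,\zeta_1,\zeta_2$. Conditioning on $\zeta$ and applying Jensen's inequality shows that the left side is at least $\Pr(g\in T)^2$. So $\Pr(g\in T)\le e^{-n/150}$, and $c$ is crowded with probability at most $e^{-n/150}+e^{-n^2/25}\le\delta$. **End of Proof.**

**Theorem 5** *For all sufficiently large even $n$, every $n^{-6}$-sufficient policy table for a complete program has at least $e^{n/400}/(4n^4)$ entries.*

**Proof:** Let $A$ and $B$ be uniformly random balanced cuts, and let $g,g',g''$ be standard Gaussian vectors, all independent. Let $z_A$ equal $n^{-2}$ on the roads of $A$ and $1/2$ elsewhere, and let $z$ be the center of the cube. Define

$$p=z_A+\sigma g,\qquad q=z+\sigma g'.$$

We will show that the slack of $B$ often falls from above $2\varepsilon$ to at most zero between $p$ and $q$. Such a fall must pass through costs at which $B$ is marginal.

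Under $z_A$, the cut $A$ costs $1/4$ and every other cut costs at least $1/2$. So if $\|g\|\le n$, then $p\in(0,1]^E$ and $s_A(p)\ge1/4-n^{-2}>\varepsilon$. In this case, let $J(A,g)$ be the first entry $j$ that serves $A$ and has $p\in P_j$. It exists by Lemma 2.

The pair $(B,g'')$ is an independent copy of $(A,g)$. By the Cauchy–Schwarz inequality, $J(A,g)$ and $J(B,g'')$ are both defined and equal with probability at least $1/(2N)$. When this happens, either $s_B(p)>2\varepsilon$ or $B$ is marginal at $p$. Applying Lemma 4 conditionally on $A$ gives

$$\Pr\big(s_B(p)>2\varepsilon\big)\ge\frac1{2N}-2N\delta.$$

Because $B$ is balanced, $z\cdot(B'-B)\le0$ for every cut $B'$. So, given $B$ and $p$, we have $s_B(q)\le0$ with probability at least $1/2$. Hence, with probability at least $1/(4N)-2N\delta$,

$$s_B(p)>2\varepsilon,\qquad s_B(q)\le0,\qquad\|g\|,\|g'\|\le n.\tag{3}$$

Let $t$ be independent and uniform in $[0,1]$, and put $c_t=(1-t)p+tq$. Under (3), the whole segment lies in $(0,1]^E$, and $s_B(c_t)$ is $n^2$-Lipschitz in $t$. So $s_B(c_t)\in(\varepsilon,2\varepsilon]$ for a set of $t$ of measure at least $\varepsilon/n^2=n^{-8}$. By Lemma 2, $B$ is marginal at all of these points.

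Given $A$ and $t$ alone, $c_t$ is independent of $B$ and has the form required by Lemma 4, with $\sigma'=\sigma\sqrt{(1-t)^2+t^2}$. Comparing our two bounds on the probability that $B$ is marginal at $c_t$, we obtain

$$n^{-8}\Big(\frac1{4N}-2N\delta\Big)\le2N\delta.$$

Thus $N^2\ge1/(16n^8\delta)$. **End of Proof.**

The same bound holds for exact hierarchical optimality when the costs are restricted to multiples of $n^{-8}$. Rounding each cost up to such a multiple raises the cost of every cut by an amount between 0 and $n^{-6}$. So a table that is exact for the rounded costs is $n^{-6}$-sufficient. The separation therefore needs only $O(\log n)$ bits per cost.

## 6 Concluding Remarks

This paper has exhibited a domain in which a MAXQ graph of polynomial size learns to act optimally from the start state for all costs, while hierarchical optimality requires exponentially large policy tables under every complete program. Hence, the guarantee of MAXQ-Q cannot in general be strengthened to hierarchical optimality with policy tables of comparable size. Changing the pseudo-rewards, the abstractions, or the hierarchy does not help.

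The results have limits. The domain and the graph were built for the proof, and Theorem 4 says nothing about undirected exploration. The lower bounds concern representation, not the number of samples. They apply to policy tables and exact linear Q functions. Other decision rules, such as the run-time computation of Marthi et al. (2006) or a maximization over state-dependent paths in a MAXQ graph, are covered only through the policy tables they induce. Some restriction of this kind is necessary, since an agent with unrestricted computation could store the $m$ costs and solve the problem directly. We do not know whether Theorem 3 extends to approximate Q functions, or to linear scores that only rank the choices correctly.

Disagreement between a subtask and its parent is usually regarded as the price of state abstraction. In the construction above, it is also the way in which one subtask's learned choice reaches another without being executed. Hierarchical optimality gives every subtask the same objective, and so it closes this channel.
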